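# Beyond the Incentive Compatibility Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Kleinberg, Ligett, Piliouras and Tardos exhibited a game in which learning cycles forever and does much better than the Nash equilibrium. Can such cycling achieve something that no choice of game and no choice of equilibrium can achieve?

We show that it can. For every finite quasi-linear environment with private values and at least two agents, we construct a fixed, finite, prior-free mechanism that never runs a deficit and is ex post individually rational up to an arbitrarily small error. If the agents run multiplicative weights, from any initial weights, then with probability one they eventually report truthfully and share the first-best surplus, up to the same error. The impossibility theorems for bilateral trade and public goods therefore fail under standard no-regret learning. For a public project, learning obtains almost all of the surplus, while every equilibrium of every voluntary, unsubsidized mechanism obtains almost none. We also determine exactly which rules can be approximated in this way. The only constraint is a convexity condition on interim utilities, and fixed mechanisms are as powerful as mechanisms that change in every round.

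**Keywords:** Learning Dynamics, Mechanism Design, Revelation Principle, Multiplicative Weights

## 1 Introduction

The central negative results of mechanism design say that private information puts efficiency out of reach. Without a subsidy or compulsion, a buyer and a seller cannot realize all gains from trade [22], and a large population can almost never finance a worthwhile public project [20]. These theorems cover all mechanisms at once. They can do so because of the revelation principle: the outcome of any equilibrium of any mechanism is incentive compatible, even when a mediator is available [21].

Learning agents need not reach an equilibrium. Kleinberg, Ligett, Piliouras and Tardos [18] showed that this can work in their favor. In a three-player variant of matching pennies, the replicator dynamics approaches a cycle with optimal welfare, although the unique Nash equilibrium is arbitrarily inefficient. But that game also has an optimal correlated equilibrium, and a designer who was free to change the game would have no need for the cycle. The example leaves open whether disequilibrium can overcome a barrier that all games share.

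We prove that it can overcome incentive compatibility. A learning cycle can serve as a clock, and with this clock a mechanism that never changes can elicit the truth under a rule that rewards lying.

### 1) Setting and results summary

There are $n\ge2$ agents with private values, who play the same finite mechanism in every round. The mechanism has no memory and does not know the round number. Each agent runs multiplicative weights over its messages, with its own initial weights and decreasing step sizes. We prove two main results.

**Efficiency (Theorem 3.8).** For every $\varepsilon>0$ there is a mechanism that never runs a deficit and guarantees a truthful agent utility at least $-\varepsilon$, whatever the others do. Its budget is exactly balanced if $n\geq3$, and balanced within $\varepsilon$ if $n=2$. For every sequence of values, almost surely and in all but finitely many rounds, it is within $\varepsilon$ of choosing the efficient outcome and dividing the surplus equally.

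**Characterization (Theorem 3.10).** With independent values, a rule can be approximated in this sense if and only if each agent's interim utility is what that agent would get by choosing from some menu of priced lotteries. Incentive compatibility requires this menu to be the one that the rule itself offers. Learning removes exactly that requirement. In particular, every outcome rule can be implemented with suitable payments.

Figure 1 shows the idea for bilateral trade. Along with a price, each trader names a point on a circle, which we call an *hour*.

| Hours named | Result if the bid exceeds the ask |
|---|---|
| close together | trade at the midpoint |
| buyer ahead | with probability $1/2$, trade at the ask |
| seller ahead | with probability $1/2$, trade at the bid |

Figure 1: The core of the mechanism for bilateral trade.

Suppose that the two hours move around the circle together. Then only the first row is used, and in that row lying pays. But a learner judges a fixed message against the whole past, and a fixed hour was close to the opponent's hour in only a small part of the past. For most of the past, the current hour would have been ahead. A trader who is ahead does best by telling the truth, which earns half the surplus, just as in the first row. So the best message in hindsight is truthful.

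Three difficulties remain. The motion must come from the agents themselves, from every initial condition. Agents who are already lying would like to stop it. And with two agents the mechanism cannot tell whose hour is wrong. Our clock slows down geometrically, so that almost all of the past lies less than half a turn behind the present. This is what allows the mechanism to treat "ahead" and "behind" differently.

### 2) Related work: Outcomes of non-convergent learning.

Cycles with geometrically growing phases go back to Shapley [25], and Gaunersdorfer and Hofbauer [13] connected them to the replicator dynamics. After [18], Czechowski and Piliouras [11] studied longer cycles of players. Recent papers study the stability of learning cycles [6], what preferences predict about learning [1], and the limits of equilibrium-based welfare bounds [23]. These works take the game as given. Our benchmark is the best equilibrium of all games. Our clock uses a phase-lagged coupling of the kind introduced for oscillators by Sakaguchi and Kuramoto [24].

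### 3) Related work: Mechanisms for learning agents.

The closest results are those of Braverman, Mao, Schneider and Weinberg [7], for one buyer, and Cai, Weinberg, Wildenhain and Zhang [9], for i.i.d. buyers. They show that a seller who *changes the auction over time*, with a known horizon, can extract almost the full surplus from mean-based learners. We use their model of learning, with full feedback, and their idea of moving learners through a succession of fresh messages. The observation that ordinary regret does not cover imitation of another type's changing behavior is also in [7]. See [16] for the corresponding coarse equilibria. Learning rules that restore the equilibrium revenue bound are given in [7, 19, 27].

Our mechanisms are fixed and have no horizon. They apply to all finite private-value environments, and they can leave the surplus with the agents under a balanced budget. A special case is approximate full surplus extraction by a fixed auction, for arbitrary sequences of values. Unlike the auctions of [7, 9], ours are not monotone in a single bid.

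In implementation theory, incentive compatibility remains necessary for approximate Bayesian implementation [12] and for implementation under best-response dynamics [8]. Banerjee, Chen and Sun [4] use regret matching, under complete information, to implement rules that satisfy Maskin's necessary condition for Nash implementation. Other escapes from the impossibility theorems link decisions across rounds [3, 17] or change the agents' beliefs [10, 26]. Our mechanism borrows from Abreu and Matsushima [2] the device of asking for many copies of a message and fining the first inconsistency.

## 2 Preliminaries

There is a finite set $O$ of at least two outcomes, including a status quo $\emptyset$. Agent $i$ has a finite set of types $\Theta_i\subset[-1,1]^O$, with $\theta_i(\emptyset)=0$. An *alternative* $(x,p)$ consists of a lottery $x\in\Delta(O)$ and payments $p\in\mathbb R^n$. It gives agent $i$ utility $\theta_i\cdot x-p_i$. We identify a random alternative with its mean, so all guarantees are in expectation over the mechanism's own coins. Distances between alternatives are measured in the $\ell_1$ norm.

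The first-best surplus is $W(\theta)=\max_o\sum_i\theta_i(o)\ge0$, and $o^*(\theta)$ is a fixed maximizer. A *rule* $f$ maps type profiles to alternatives. We write $R_i(\theta)$ for the utility that type $\theta_i$ gets from $f(\theta)$. A *mechanism* $g$ maps profiles from finite message sets $M_i$ to alternatives, and we write $u_i(m;\theta_i)$ for the resulting utility.

In round $t$ the types are $\theta(t)$ and the messages are $m(t)$. Unless a prior is mentioned, $(\theta(t))$ is an arbitrary fixed sequence. For each of its types, agent $i$ keeps the scores

$$S_i^t(m_i;\theta_i)=S_i^0(m_i;\theta_i)+\sum_{s\le t}u_i(m_i,m_{-i}(s);\theta_i).$$

Under *multiplicative weights*, it sends $m_i$ in round $t+1$ with probability proportional to

$$\exp\big(\eta_i(t)\,S_i^t(m_i;\theta_i(t+1))\big),\qquad \eta_i(t)=\eta_i(0)(t+1)^{-\beta_i}.$$

Agents randomize independently. The initial scores, the constants $\eta_i(0)>0$ and the exponents $\beta_i\in(0,1)$ are arbitrary and unknown to the designer. With these step sizes the algorithm has no regret.

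A path of play *follows the leader* if the score of each message sent in round $t+1$ is within $o(t)$ of the highest score for the sender's current type.

**Lemma 2.1.** *Under multiplicative weights, play almost surely follows the leader.*

*Proof.* For each $\gamma>0$, the probability of a shortfall greater than $\gamma t$ is at most $|M_i|e^{-\gamma t\eta_i(t)}$. This is summable, so the Borel–Cantelli lemma applies. $\square$

A *prior* is a product distribution on type profiles with full support. When a prior is given, types are drawn from it independently in each round. The *interim utility* under $f$ is $U_i(\theta_i)=\mathbb E_{\theta_{-i}}R_i(\theta)$. A rule is *incentive compatible* if no type gains in expectation by misreporting when the others are truthful.

Call a rule *$\varepsilon$-admissible* if it is incentive compatible, all interim utilities are at least $-\varepsilon$, and the expected sum of payments is nonnegative. By the revelation principle, this covers the outcome of every Bayes–Nash equilibrium, with or without a mediator, of every mechanism that runs no deficit and lets each agent secure $-\varepsilon$. We record two standard barriers, versions of [20] and [22], in a form that allows for this slack.

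**Lemma 2.2.**

*(a) Suppose that each of $n$ agents values a public project, net of its cost share, at $1$ or $-1/2$ with equal probability. Every $\varepsilon$-admissible rule obtains at most a fraction $2\varepsilon+6/\sqrt n$ of $\mathbb EW$.*

*(b) Suppose that a buyer's value is uniform on $\{1/5,1\}$ and a seller's cost is uniform on $\{0,4/5\}$. For small $\varepsilon$, no $\varepsilon$-admissible rule always chooses a lottery within $\varepsilon$ of the efficient outcome.*

*Proof.* (a) Write the values as $(1+3y_i)/4$ with $y_i=\pm1$. Let $Y=\sum_iy_i$, and let $x$ be the probability of building. The high type can imitate the low type, so $\mathbb EU_i\ge-\varepsilon+\frac34\mathbb E[x(1-y_i)]$. The expected utilities sum to at most the expected surplus $\mathbb E[x(n+3Y)]/4$. Since $\mathbb E[xY]\le\sqrt n$, these inequalities give $\mathbb Ex\le2\varepsilon+3/\sqrt n$. The surplus is therefore at most $\frac n4(2\varepsilon+6/\sqrt n)$, while $\mathbb EW\ge n/4$.

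(b) By imitating their other types, the high-value buyer and the low-cost seller each secure $2/5-O(\varepsilon)$. The expected utilities thus sum to at least $2/5-O(\varepsilon)$. This exceeds $\mathbb EW=7/20$. $\square$

## 3 Analysis

In Subsection 3.1 we build a clock from a two-player game with small stakes. In Subsection 3.2 we attach it to an arbitrary rule and show that the agents come to report the time and their types correctly. Subsections 3.3 and 3.4 derive the two main theorems.

### 3.1 The clock

Identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle z,z'\rangle=\operatorname{Re}(z\overline{z'})$. Let $C_K$ be the set of $K$-th roots of unity, where $K\ge6$. Fix $\lambda\in(0,1)$ and $\alpha\in(0,\pi/6]$, and let $\omega$ be the unit complex number with argument $\alpha$.

A mechanism *contains a clock* if the messages of agents 1 and 2 have a coordinate $a_i\in C_K$, called a *hand*, such that for $\{i,j\}=\{1,2\}$,

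$$u_i=\lambda\langle a_i,\omega a_j\rangle+(\text{a term that does not depend on }a_i).$$

Thus each hand wants to be an angle $\alpha$ ahead of the other. Put $Z_i(t)=\sum_{s\le t}a_i(s)$. We say that the clock *starts* if $|Z_1(t)|+|Z_2(t)|$ is not $o(t)$.

**Theorem 3.1.** *In a mechanism that contains a clock, under multiplicative weights, the clock almost surely starts.*

**Theorem 3.2.** *Given $\alpha$ and $\delta>0$, the following holds for all sufficiently large $K$. Suppose that play follows the leader and the clock starts. Then for all large $t$, the vectors $Z_1(t)$ and $Z_2(t)$ have length at least $t/2$, and the angle between them is at most $\delta/2$. Moreover, real arguments $\phi_t$ of $Z_1(t-1)$ can be chosen so that, for all large $t$,*

$$\frac{\alpha}{2t}\le\phi_{t+1}-\phi_t\le\frac{3\alpha}{t}.\tag{1}$$

Both proofs use $\langle Z_1,Z_2\rangle$ as a potential function, and they appear in Appendix A.1. We think of $\phi_t$ as the time shown by the clock in round $t$. The next lemma says that the clock never lingers, and yet almost all of the past lies within one radian of the present.

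**Lemma 3.3.** *Suppose that (1) holds for all large $t$.*

*(a) For any arc of length $3\alpha^2$, at most $12\alpha t+o(t)$ rounds $s\le t$ have $\phi_s$ in that arc, modulo $2\pi$.*

*(b) All but at most $e^{-1/(3\alpha)}t+O(1)$ rounds $s\le t$ satisfy $0\le\phi_{t+1}-\phi_s\le1$.*

*Proof.* (a) Over a block of rounds $(T/2,T]$ with $T$ large, $\phi$ increases by at most $3\alpha$, so it passes through the arc at most once. Each step is at least $\alpha/(2T)$, so at most $6\alpha T+1$ rounds of the block fall in the arc. Sum over $T=t,t/2,t/4,\dots$.

(b) For large $s$, (1) gives $0\le\phi_{t+1}-\phi_s\le3\alpha\ln\frac{t}{s-1}$. $\square$

### 3.2 Convergence to truthful reports

#### The mechanism

Fix a target rule $f$ and *fallback rules* $f^0,f^1,\dots,f^n$. Let $v_i^\ell(b_i;\theta)$ be the utility that type $\theta_i$ gets from $f^\ell(b_i,\theta_{-i})$. We impose two conditions. The second also involves the sequence of types.

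- **(F1)** For all $i,\ell,\theta$, we have $v_i^\ell(\theta_i;\theta)\le R_i(\theta)$, with equality when $\ell=i$.
- **(F2)** For all $i$ and all $\theta_i,b_i\in\Theta_i$,

$$\sum_{s\le t}\max_\ell v_i^\ell(b_i;\theta_i,\theta_{-i}(s))\le\sum_{s\le t}R_i(\theta_i,\theta_{-i}(s))+o(t).$$

In the *core* mechanism, each agent sends an hour $h_i\in C_K$ and a report $b_i\in\Theta_i$. The hours *agree* if every two of them are within angle $\alpha^2$. Agent $i$ is *ahead* if, for every $j\ne i$, the quotient $h_i/h_j$ has argument in $(0,\pi)$. At most one agent is ahead. If the hours agree, the core selects $f(b)$. Otherwise it selects $f^i(b)$ if agent $i$ is ahead, and $f^0(b)$ if nobody is. Let $B\ge1$ bound the absolute values of all utilities under these $n+2$ rules, for true and false reports. Note that $B$ does not depend on $\alpha$ or $K$.

We also use a *test* of a report profile $b$, following [5]. It draws an agent $i$, an outcome $o\ne\emptyset$ and a price $z\in[-1,1]$, uniformly and independently. If $b_i(o)\ge z$, it chooses $o$, and agent $i$ pays $z$ to a fixed other agent. Otherwise it chooses $\emptyset$. Given $i$ and $o$, the tested agent loses $(b_i(o)-\theta_i(o))^2/4$ relative to a true report. Hence there is $\tau\in(0,1]$ such that every false report loses at least $\tau$ in the test, whatever the others report.

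In the full mechanism $g$, agent $i$ sends $N+1$ core messages: an *anchor* $c_i^0=(h_i^0,b_i^0)$ and *copies* $c_i^1,\dots,c_i^N$. Agents 1 and 2 also send hands. With probability $\lambda$, the mechanism runs the test on the anchor reports. Otherwise it draws $k\in\{1,\dots,N\}$ uniformly and runs the core on the $k$-th copies.

There are four side payments. Let $j(1)=2$, and let $j(i)=1$ for $i\neq1$. Let $d_i$ be the least $k$ with $c_i^k\ne c_i^0$, or $N+1$ if there is none.

- **(P1)** Each agent $i\in\{1,2\}$ pays $\lambda(1-\langle a_i,\omega a_{j(i)}\rangle)$.
- **(P2)** Each agent $i$ pays $\lambda(1-\langle h_i^0,a_{j(i)}\rangle)$.
- **(P3)** For each copy that differs from its anchor, an agent pays $\nu/N$. It pays a further $\mu/N$ if the two reports differ.
- **(P4)** Whenever $d_i<d_j$, agent $i$ pays $\nu$ to agent $j$.

Each payment in (P1)–(P3) is nonnegative and depends only on the messages of the payer and at most one other agent. If $n\ge3$, it goes to a fixed third agent. If $n=2$, the designer keeps it. In both cases $g$ contains a clock. In particular, no agent has a reason to hold back its hand, whatever it gains from lying.

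Given $\lambda$, set

$$\mu=\lambda\tau/2,\qquad\delta=\alpha^2/4,\qquad\nu=\alpha^5,$$

and choose $\alpha\le\pi/6$ so small that

$$2n\nu\le\frac{\lambda\tau}4,\qquad 2n\nu<\frac{\lambda\delta^2}{24},\qquad 4Be^{-1/(3\alpha)}\le\nu,\qquad 48B\alpha\le\mu.\tag{2}$$

Then choose $K\ge4\pi/\delta$ large enough for Theorem 3.2, and choose $N\ge4B/\nu$.

In the next three lemmas we assume (F1) and (F2), and we fix a path that follows the leader and on which the clock starts.

#### The anchors

**Lemma 3.4.** *In every sufficiently late round $t$, each anchor consists of the sender's true type and an hour within angle $\delta$ of $\phi_t$.*

*Proof.* Replacing a false anchor report by the true one gains at least $\lambda\tau$ in the test, against any messages of the others. It costs at most $\mu+2n\nu\le3\lambda\tau/4$ in (P3) and (P4), and it changes nothing else. A message with a false anchor report therefore trails the leader by at least $\lambda\tau t/4-O(1)$.

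Now suppose that an anchor hour in round $t+1$ is more than $\delta/2$ from the direction of $Z_{j(i)}(t)$. Replace it by an hour within $\delta/4$ of that direction. Through (P2), the score rises by at least

$$\lambda\frac t2\Big(\cos\frac\delta4-\cos\frac\delta2\Big)\ge\frac{\lambda\delta^2t}{24}.$$

Through (P3), (P4) and the initial scores, it falls by at most $2n\nu t+O(1)$. By (2), such an hour is not sent when $t$ is large. Finally, the direction of $Z_{j(i)}(t)$ is within $\delta/2$ of $\phi_{t+1}$, by Theorem 3.2. $\square$

Next we show that, in the core, the current anchor is almost a best reply to the past anchors of the others. Fix an agent $i$ and a round $t+1$. Let $\theta_i$ and $c^0$ be its type and anchor in that round. For a core message $c=(h,b_i)$, let $\Delta_s(c)$ be what type $\theta_i$ gains in the core by sending $c$ instead of $c^0$, against the others' anchors of round $s$. Put

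$$F(c)=\nu+\mu\,\mathbf 1[b_i\ne\theta_i].$$

**Lemma 3.5.** *Uniformly in $c$, we have $\sum_{s\le t}\Delta_s(c)\le F(c)\,t/2+o(t)$.*

*Proof.* At a cost of $O(1)$, we may ignore the rounds before Lemma 3.4 applies. Write $R(s)=R_i(\theta_i,\theta_{-i}(s))$.

Consider a round $s$ with $0\le\phi_{t+1}-\phi_s\le1$. The hour in $c^0$ leads the others' hours by angles in $[-2\delta,1+2\delta]$. These angles differ from one another by at most $2\delta=\alpha^2/2$. If the hours do not agree, one of the angles exceeds $\alpha^2$. Then all of them are positive, and agent $i$ is ahead. So by (F1), $c^0$ earns exactly $R(s)$ whether or not the hours agree. By Lemma 3.3(b) and (2), its total is at least

$$\sum_{s\le t}R(s)-2Be^{-1/(3\alpha)}t-O(1)\ \ge\ \sum_{s\le t}R(s)-\nu t/2-O(1).$$

If $b_i=\theta_i$, then $c$ earns at most $R(s)$ in each round, by (F1), and we are done.

Suppose that $b_i\ne\theta_i$. When $c$ is sent, the hours can agree only if $\phi_s$ is within $\alpha^2+\delta$ of $h$. By Lemma 3.3(a), this happens in at most $12\alpha t+o(t)$ rounds. In all other rounds $c$ earns at most $\max_\ell v_i^\ell(b_i;\theta_i,\theta_{-i}(s))$, and in the exceptional rounds it earns at most $2B$ more. By (F2), its total is at most $\sum_{s\le t}R(s)+24B\alpha t+o(t)$. Since $24B\alpha\le\mu/2$, the lemma follows. $\square$

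#### The copies

The core is run on the copies, so Lemma 3.5 is not yet enough. The agents might leave their copies at a common fixed hour and lie there. The fine (P4) rules this out, one copy at a time.

**Lemma 3.6.** *In every sufficiently late round, all copies equal their anchors.*

*Proof.* We show by induction on $k$ that, from some round on, $d_j\ge k$ for every agent $j$. This is trivial for $k=1$. Assume it for some $k\le N$.

Suppose that in a late round $t+1$ agent $i$ sends a message with $d_i=k$, and let $c$ be its $k$-th copy. Modify the message by replacing $c$ with the anchor. We compare the two messages against the others' messages in a round $s$ to which the induction hypothesis applies.

The anchor report is true, so the modification saves $F(c)/N$ in (P3). It raises $d_i$, so it cannot hurt in (P4). There are two cases.

*Case 1: $d_j(s)>k$ for all $j\ne i$.* The others' $k$-th copies are their anchors. The modification therefore loses exactly $(1-\lambda)\Delta_s(c)/N$ in the core.

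*Case 2: $d_j(s)=k$ for some $j\ne i$.* The loss in the core is at most $(1-\lambda)\Delta_s(c)/N+4B/N$. But the modified message also collects $\nu\ge4B/N$ from agent $j$ in (P4), which the original did not.

In both cases the net gain is at least $\big(F(c)-(1-\lambda)\Delta_s(c)\big)/N$. By Lemma 3.5, the modification raises the score by at least $\nu t/(2N)-o(t)$. For large $t$, this is impossible on a path that follows the leader. Hence eventually $d_i\ge k+1$ for every $i$. $\square$

**Theorem 3.7.** *Assume (F1). There is a constant $C$, depending only on the environment and the rules, such that the following hold for every $\lambda\in(0,1)$.*

*(a) At every message profile, $g$ is within $C\lambda$ of the average of the core over the $N$ profiles of copies.*

*(b) If the type sequence satisfies (F2), then under multiplicative weights, almost surely, in all sufficiently late rounds all reports are true and $\|g(m(t))-f(\theta(t))\|\le C\lambda$.*

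*The conclusion of (b) also holds, whatever the learning algorithms, on every path that follows the leader and on which the clock starts.*

*Proof.* Part (a) holds because the test has probability $\lambda$ and $\mu,\nu\le\lambda$. For (b), Lemma 2.1 and Theorem 3.1 show that almost every path follows the leader and starts the clock. On such a path, Lemmas 3.4 and 3.6 show that eventually all reports are true and all hours are within $2\delta<\alpha^2$ of one another. The core then selects $f(\theta(t))$ for every $k$. $\square$

### 3.3 Efficiency

For $\rho\in[0,1]$, put $q=(1-\rho)/n$. The *sharing rule* $f_\rho$ chooses $o^*=o^*(\theta)$ and charges agent $i$ the amount $\theta_i(o^*)-qW(\theta)$. Each agent gets utility $qW(\theta)$, and the designer gets $\rho W(\theta)$.

**Theorem 3.8.** *For every environment with $n\ge2$, every $\rho\in[0,1]$ and every $\varepsilon>0$, there is a finite mechanism $g$ with the following properties.*

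*(a) At every message profile, the sum of payments is nonnegative. If $\rho=0$, the sum is zero when $n\ge3$ and at most $\varepsilon$ when $n=2$.*

*(b) At every message profile, an agent whose reports are all true has utility at least $-\varepsilon$.*

*(c) For every sequence of types, under multiplicative weights, almost surely, in all sufficiently late rounds all reports are true and $\|g(m(t))-f_\rho(\theta(t))\|\le\varepsilon$.*

*Proof.* Let $f^0$ choose $\emptyset$ with no payments. For $\ell\ge1$, the rule $f^\ell$ makes agent $\ell$ the residual claimant, as in a Groves mechanism [15], with probability $q$. That is, with probability $q$ it chooses $o^*(b)$, and each $j\ne\ell$ pays $b_j(o^*(b))$ to $\ell$. Otherwise it chooses $\emptyset$ with no payments.

Under $f^\ell$, a truthful agent $i$ gets $qW(\theta_i,b_{-i})\ge0$ if $\ell=i$, and zero otherwise. This gives (F1). Now let agent $i$ report anything while the others are truthful. Under each fallback rule the payments sum to zero, and an outcome other than $\emptyset$ has probability at most $q$. So the utilities sum to at most $qW(\theta)$. The others' utilities are nonnegative, and hence $v_i^\ell(b_i;\theta)\le qW(\theta)=R_i(\theta)$. Thus (F2) holds term by term, for every type sequence.

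Apply Theorem 3.7 with $C\lambda\le\varepsilon$. This gives (c). A truthful agent always has nonnegative utility in the core, which gives (b). The core collects either $\rho W(b)$ or zero. The test and (P4) are balanced. The payments (P1)–(P3) are balanced if $n\ge3$ and bring the designer a nonnegative amount if $n=2$. Together with Theorem 3.7(a), this gives (a). $\square$

**Corollary 3.9.** *For the public project of Lemma 2.2, learning in a fixed, exactly budget-balanced mechanism gives the agents a long-run fraction at least $1-4\varepsilon$ of the first-best surplus. Every $\varepsilon$-admissible rule, including every equilibrium outcome of that same mechanism, gives at most $2\varepsilon+6/\sqrt n$. For the bilateral trade problem of Lemma 2.2 and small $\varepsilon$, learning comes within $\varepsilon$ of efficient trade, and no $\varepsilon$-admissible rule does.*

*Proof.* Take $\rho=0$. In late rounds the surplus is at least $W(\theta(t))-n\varepsilon$, and for the public project $\mathbb EW\ge n/4$. Apply the strong law of large numbers and Lemma 2.2. $\square$

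The slack in participation can be removed if the budget only has to balance over time. Given a prior with $\mathbb EW>0$, take any $\rho>0$ and pay each agent a constant $\varepsilon$ in every round. This does not affect learning. Truthful agents now never lose, and the designer's long-run average revenue is at least $\rho\,\mathbb EW-(n+1)\varepsilon$, which is positive for small $\varepsilon$. At the other extreme, $\rho=1$ gives a fixed mechanism that extracts all but $\varepsilon$ of the surplus.

### 3.4 The rules that can be learned

Fix a prior. A rule satisfies the *menu condition* if there are lotteries $y_i(b_i)\in\Delta(O)$ such that

$$U_i(\theta_i)\ge U_i(b_i)+(\theta_i-b_i)\cdot y_i(b_i)\qquad\text{for all }i\text{ and all }\theta_i,b_i\in\Theta_i.\tag{3}$$

Equivalently, $U_i$ is a maximum of affine functions whose slopes are lotteries. For a buyer of one item, this says that $U_i$ is convex with slopes in $[0,1]$. Incentive compatibility is (3) with the extra requirement that $y_i(b_i)$ be the expected lottery that the rule chooses after the report $b_i$.

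An *adaptive designer* chooses a mechanism $g_t$ in each round, as a function of the past. The finite message sets stay the same, the payments are uniformly bounded, and the scores are updated with the mechanism of that round.

**Theorem 3.10.** *Let $n\ge2$. For any rule $f$, the following are equivalent.*

*(a) For every $\varepsilon>0$ there is a fixed finite mechanism $g$ such that, for all multiplicative-weights learners, almost surely $\|g(m(t))-f(\theta(t))\|\le\varepsilon$ for all large $t$.*

*(b) For every $\varepsilon>0$ there are an adaptive designer and multiplicative-weights learners such that, with positive probability, $\|g_t(m(t))-f(\theta(t))\|\le\varepsilon$ for all large $t$.*

*(c) The rule $f$ satisfies the menu condition.*

*Proof.* Clearly (a) implies (b). That (b) implies (c) is Lemma A.4. The reason is that multiplicative weights earns neither less nor more than the best fixed message, so the fixed messages form a menu.

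Assume (c). Let $f^\ell(b)$ choose the lottery $z=y_\ell(b_\ell)$ if $\ell\ge1$, and the lottery $z$ concentrated on $\emptyset$ if $\ell=0$. Let it charge agent $i$ the amount

$$b_i\cdot z-R_i(b)+4\cdot\mathbf 1[\ell\ne i].$$

Then

$$v_i^\ell(b_i;\theta)=R_i(b_i,\theta_{-i})+(\theta_i-b_i)\cdot z-4\cdot\mathbf 1[\ell\ne i],$$

which gives (F1). Since $|(\theta_i-b_i)\cdot z|\le2$ for every lottery $z$, the maximum over $\ell$ is attained at $\ell=i$. Its expectation over $\theta_{-i}$ is the right side of (3). By the strong law of large numbers, almost every type sequence satisfies (F2). Condition on the type sequence and apply Theorem 3.7. $\square$

**Corollary 3.11.** *Every map from type profiles to lotteries can be implemented in the sense of Theorem 3.10(a), with each agent paying its value for the chosen lottery.*

*Proof.* Here $U_i\equiv0$, so (3) holds with every $y_i(b_i)$ concentrated on $\emptyset$. $\square$

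## 4 Conclusions

The advantage of learning over equilibrium found in [18] survives when the designer may choose both the game and the equilibrium. Under multiplicative weights, private information still forces interim utilities to be convex. It no longer ties those utilities to the outcomes chosen, and the classical impossibility theorems depend on that tie.

These results describe what is possible in the limit. The message spaces are very large, the type spaces are finite, the learners have full feedback, and we give no bound on the time to convergence. An agent who understood the clock could profit by lying, and learners with no regret for imitating their other types would restore incentive compatibility. It remains open whether simple mechanisms can obtain comparable gains in polynomially many rounds.

## A Omitted proofs

### A.1 The clock

For $\xi\in\mathbb C$, let $H(\xi)$ be the mean of the distribution on $C_K$ with weights proportional to $e^{\langle a,\xi\rangle}$.

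**Lemma A.1.** *There is $c>0$ such that $c\min(1,|\xi|)\le|H(\xi)|\le\min(1,|\xi|)$. For $\xi\ne0$, the angle between $H(\xi)$ and $\xi$ is at most $\pi/K$.*

*Proof.* We have $H(0)=0$ and $|H|\le1$. The Jacobian of $H$ is a covariance matrix of norm at most 1, which gives the upper bound. For a unit vector $e$, the derivative of $r\mapsto\langle H(re),e\rangle$ is a positive variance. By compactness it is bounded below uniformly in $e$ and $r\in[0,1]$. This gives the lower bound.

Take any axis of symmetry of $C_K$, and pair each root with its mirror image. In each pair, the root on the same side as $\xi$ has at least as much weight. So $H(\xi)$ lies in every closed half-plane that contains $\xi$ and is bounded by an axis. The axes cut the plane into sectors of angle $\pi/K$. $\square$

**Theorem A.2 (Theorem 3.1).** *Under multiplicative weights, the clock almost surely starts.*

*Proof.* Below, $c$ and $C$ denote positive constants that may depend on the mechanism and the learners. By symmetry we may assume $\beta_1\ge\beta_2$, so that $\eta_1=O(\eta_2)$. For $\{i,j\}=\{1,2\}$, define at time $t$

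$$r_t=\max(|Z_1|,|Z_2|),\qquad q_i=\min(1,\eta_i|Z_j|),\qquad D=q_1|Z_2|+q_2|Z_1|.$$

Our potential is $V=\langle Z_1,Z_2\rangle+\kappa|Z_1|^2$, for a small $\kappa\in(0,1)$.

*Step 1: The drift.* The score of agent $i$ is the sum of its initial score, $\lambda\langle a_i,\omega Z_j\rangle$, and a term that does not depend on $a_i$. The initial scores change each probability by a factor $1+O(\eta_i)$. Hence the conditional mean of $a_i(t+1)$, given the past, is

$$\bar a_i=H(\eta_i\lambda\omega Z_j)+O(\eta_i).$$

The two hands are conditionally independent. So the conditional mean of $V(t+1)-V(t)$ is

$$\langle\bar a_1,Z_2\rangle+\langle\bar a_2,Z_1\rangle+\langle\bar a_1,\bar a_2\rangle+2\kappa\langle\bar a_1,Z_1\rangle+\kappa.\tag{4}$$

Put $E=\eta_1+\eta_1|Z_2|+\eta_2|Z_1|$. Since $\alpha+\pi/K\le\pi/3$, Lemma A.1 shows that the first two terms of (4) sum to at least $cD-CE$. The third is at least $-|\bar a_1|\ge-CE$.

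For the fourth term, we have $q_1|Z_1|\le CD$. This is clear if $|Z_1|\le|Z_2|$, and otherwise it follows from $q_1\le Cq_2$. Also $\eta_1|Z_1|\le CE$. So the fourth term is at least $-C\kappa(D+E)$.

For $0<\eta\le1$ and $z\ge0$, we have $\eta z\le\sqrt\eta\,(1+z\min(1,\eta z))$. Hence $E=o(1)(1+D)$, where the $o(1)$ is deterministic. Taking $\kappa$ small, we find that (4) is at least $c(1+D)$ for all large $t$.

Fix $\beta<1$ with $\beta>\max(1/2,\beta_1,\beta_2)$. For large $t$ we have $D\ge\min(r_t,t^{-\beta}r_t^2)$. Define

$$A(t)=\sum_{s=1}^t\big(1+\min(r_s,s^{-\beta}r_s^2)\big),\qquad Q(t)=\sum_{s=1}^t(1+r_s)^2.$$

Then

$$V(t+1)\ge cA(t)+\Gamma(t)-C,\tag{5}$$

where $\Gamma$ is a martingale whose $s$-th increment $\Delta\Gamma(s)$ is bounded in absolute value by $C(1+r_s)$. Both $r_s$ and $Q(s)$ are known before this increment is drawn.

*Step 2: The noise is negligible.* For $\gamma>0$, the sum $\sum_s(1+r_s)^2/Q(s)^{1+2\gamma}$ is bounded by a constant. Therefore $\sum_s\Delta\Gamma(s)/Q(s)^{1/2+\gamma}$ is an $L^2$-bounded martingale, and it converges almost surely. By Kronecker's lemma, $\Gamma(t)=o(Q(t)^{1/2+\gamma})$.

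To compare $Q$ with $A$, let $r^*=\max_{s\le t}r_s$. The identity $r_s^2=\max(r_s,s^\beta)\min(r_s,s^{-\beta}r_s^2)$ gives

$$Q(t)\le2\max(r^*,t^\beta)A(t).$$

Suppose that $r^*\ge t^\beta$. Since $r_0=0$ and $r$ changes by at most 1 per round, at least $r^*/2$ rounds $s\le t$ have $r_s\ge r^*/2$. Each contributes at least $r^*/4$ to $A(t)$, so $r^*\le\sqrt{8A(t)}$. As $A(t)\ge t$ and $\beta>1/2$, in all cases $\max(r^*,t^\beta)\le3A(t)^\beta$.

Thus $Q\le6A^{1+\beta}$. Taking $\gamma$ small gives $\Gamma(t)=o(A(t))$ almost surely.

*Step 3: Growth.* Since $V(t+1)\le2r_{t+1}^2$, inequality (5) now gives a constant $c>0$ such that, almost surely, $r_{t+1}^2\ge cA(t)$ for all large $t$. Keeping only the rounds in $(T,2T]$, we get for large $T$

$$A(2T)\ge T\min\Big(\sqrt{cA(T)},\ (2T)^{-\beta}cA(T)\Big).$$

With $X(T)=A(T)/T^2$, this reads

$$X(2T)\ge\min\Big(\sqrt{cX(T)},\ c\,2^{-\beta}T^{1-\beta}X(T)\Big)\ge\min(c,X(T)),$$

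again for large $T$. So $X$ is bounded away from zero along a sequence $t=2^kT$. Along that sequence, so is $r_{t+1}/t$. $\square$

**Theorem A.3 (Theorem 3.2).** *For large $K$, if play follows the leader and the clock starts, then eventually $|Z_1(t)|,|Z_2(t)|\ge t/2$, the angle between these vectors is at most $\delta/2$, and (1) holds.*

*Proof.* Let $\sigma=\pi/K$ and $\zeta=\cos\alpha-2\sigma$, with $K$ so large that $\zeta\ge0.8$. Write $Z_i=Z_i(t)$ and $a_i=a_i(t+1)$.

Some root is within angle $\sigma$ of any direction. Since play follows the leader, $\langle a_i,\omega Z_j\rangle\ge|Z_j|\cos\sigma-o(t)$. Expanding the square and using $|Z_j|\le t$, we obtain

$$\big|\,|Z_j|a_i-\omega Z_j\big|\le\sigma|Z_j|+o(t).\tag{6}$$

*Step 1: The inner product grows.* Let $L(t)=\langle Z_1,Z_2\rangle$. By (6), $\langle a_i,Z_j\rangle\ge(\cos\alpha-\sigma)|Z_j|-o(t)$. Hence

$$L(t+1)-L(t)\ge(\zeta+\sigma)(|Z_1|+|Z_2|)-o(t).\tag{7}$$

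The quantity $|Z_1|+|Z_2|$ changes by at most 2 per round. Since the clock starts, it exceeds a fixed positive multiple of $t$ infinitely often. Summing (7), we find $\gamma\in(0,1/2)$ such that $L(t)\ge\gamma^2t^2$ for arbitrarily large $t$.

At any sufficiently large such $t$, inequality (7) and $|Z_1|+|Z_2|\ge2\sqrt{L(t)}$ give

$$L(t+1)\ge L(t)+2\zeta\sqrt{L(t)}+1\ge\big(\sqrt{L(t)}+\zeta\big)^2.$$

In particular $L(t+1)\ge\gamma^2(t+1)^2$, so the argument repeats. Therefore $\sqrt{L(t)}\ge\zeta t-O(1)$. It follows that $|Z_i|\ge L(t)/t\ge t/2$ for all large $t$.

*Step 2: The two sums align.* Let $e_i=Z_i/|Z_i|$. By (6), eventually $|a_i-\omega e_j|\le2\sigma$. The one-round increase of $|Z_1|+|Z_2|$ is thus at most

$$\langle a_1,e_1\rangle+\langle a_2,e_2\rangle+O(1/t)\le2\cos\alpha\,\langle e_1,e_2\rangle+4\sigma+O(1/t).$$

So $|Z_1|+|Z_2|\le2(\cos\alpha+2\sigma)t+o(t)$, and

$$\langle e_1,e_2\rangle\ge\frac{4L(t)}{(|Z_1|+|Z_2|)^2}\ge\Big(\frac{\cos\alpha-2\sigma}{\cos\alpha+2\sigma}\Big)^2-o(1).$$

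For large $K$, the angle between $e_1$ and $e_2$ is therefore eventually at most $\min(\delta/2,\alpha/8)$.

*Step 3: The speed.* For large $K$, the angle between $a_1$ and $\omega e_2$ is also eventually at most $\alpha/8$. So $a_1$ leads $e_1$ by an angle $\psi\in[3\alpha/4,5\alpha/4]$. Adding $a_1$ to $Z_1$ increases its argument by $(1+o(1))\sin\psi/|Z_1|$. Since $0.7\alpha\le\sin\psi\le1.25\alpha$ and $t/2\le|Z_1|\le t$, this proves (1). $\square$

### A.2 Necessity of the menu condition

**Lemma A.4.** *In Theorem 3.10, (b) implies (c).*

*Proof.* Fix $\varepsilon$, and take a designer and learners as in (b). Fix an agent $i$ and a type $\theta_i$, and write $S^t=S_i^t(\cdot\,;\theta_i)$ and $\eta=\eta_i$. Let $w_t$ be the expected utility, against $m_{-i}(t)$, of the mixed strategy that this type would use in round $t$. We first show that

$$\sum_{s\le t}w_s=\max_{m_i}S^t(m_i)+o(t).\tag{8}$$

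This two-sided regret bound is known (see [14] for the less familiar direction), and the proof is short. Define

$$\Psi_t(S)=\frac1{\eta(t)}\ln\sum_{m_i}e^{\eta(t)S(m_i)}=\max_{\pi\in\Delta(M_i)}\Big(\pi\cdot S+\frac{\operatorname{Ent}(\pi)}{\eta(t)}\Big),$$

where $\operatorname{Ent}$ is entropy. The gradient of $\Psi_t$ at $S^t$ is the strategy for round $t+1$, and its Hessian is $O(\eta(t))$. So $\Psi_t(S^{t+1})-\Psi_t(S^t)=w_{t+1}+O(\eta(t))$. The second expression for $\Psi_t$ gives

$$|\Psi_t(S)-\max S|\le\frac{\ln|M_i|}{\eta(t)},\qquad 0\le\Psi_{t+1}-\Psi_t\le\Big(\frac1{\eta(t+1)}-\frac1{\eta(t)}\Big)\ln|M_i|.$$

Summing over rounds proves (8), with error $O\big(1/\eta(t)+\sum_{s\le t}\eta(s)\big)=o(t)$.

Let $P>0$ be the probability of $\theta_i$. The type $\theta_i(t)$ is independent of the past, of $g_t$ and of $m_{-i}(t)$. By the strong law for bounded martingale differences, the utility that agent $i$ earns in the rounds $s\le t$ with $\theta_i(s)=\theta_i$ is almost surely $P\sum_{s\le t}w_s+o(t)$. Almost surely on the event in (b), that utility is also within $\varepsilon Pt+o(t)$ of $PtU_i(\theta_i)$. So there is a path on which, for all $i$ and $\theta_i$,

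$$\Big|U_i(\theta_i)-\max_{m_i}\big(\theta_i\cdot\bar x_t(m_i)-\bar p_t(m_i)\big)\Big|\le\varepsilon+o(1).$$

Here $\bar x_t(m_i)$ and $\bar p_t(m_i)$ are the average lottery and payment that agent $i$ would have obtained from the fixed message $m_i$, against the realized mechanisms and messages of the first $t$ rounds. They do not depend on $\theta_i$.

Take $t$ large, and let $y_i(b_i)=\bar x_t(m_i)$ for a message $m_i$ that attains the maximum for type $b_i$. Then (3) holds up to an error of $3\varepsilon$. Let $\varepsilon\to0$ and use the compactness of $\Delta(O)$. $\square$
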